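\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\GG}{\mathbb G}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{Exact Distributed Averaging With Unobserved Network Graphs and Noises: Which Monotone Connectivity Conditions Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which monotone connectivity conditions allow a network to drive every state to the exact average of the initial states, when each agent observes only a noisy weighted sum of relative states. The digraphs are time-varying, have weights in $[0,1]$, and need not be balanced. The additive and multiplicative noises are martingale differences with bounded conditional variances, independent of the graphs. Protocols may be nonlinear and use unlimited memory. The agents know their labels and the network size, and share a random seed. Call a probability law on graph sequences \emph{covert} if, across some cut, the inner product of the flows of two independent samples has a finite exponential moment. If a Borel set of graph sequences carries no covert law, then one protocol achieves exact average consensus on the whole set, in mean square and almost surely. If the set is closed under increasing the weights and carries a covert law, then no protocol does so, even when the only noise is Gaussian receiver noise. For a random graph flow with a known law, the corresponding condition is sufficient under arbitrary dependence, and is necessary when different pairs of agents have independent link processes. We derive sharp thresholds for independent links, renewal links, and networks with arbitrarily long outages.
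\end{abstract}

\section{Introduction}

The links of a wireless or mobile network come and go, and what passes over them is corrupted by noise. A basic question about distributed averaging in such a network is how little connectivity is enough. Without noise, and under suitable balance conditions, the answer is the infinite flow property: the total weight that crosses each cut must diverge (Touri and Nedi\'c \cite{TN}, Hendrickx and Tsitsiklis \cite{HT}). It does not matter when the links appear.

With persistent noise, the standard tool is stochastic approximation with a decreasing gain (Huang and Manton \cite{HM}). Its connectivity requirements have been relaxed in stages. Kar and Moura \cite{KM} treated random link failures with a connected mean graph. Li and Zhang \cite{LZ} treated balanced digraphs that are jointly connected over intervals of fixed length. Huang \emph{et al.} \cite{HDNM} allowed Markovian switching, and Huang \cite{H} obtained consensus without balance. Li and Wang \cite{LW}, whose model is our starting point, introduced conditional digraphs. They proved unbiased consensus, under additive and multiplicative noises, for dependent graph flows that are conditionally balanced and uniformly conditionally jointly connected. Chen \emph{et al.} \cite{CWCY} let the intervals of joint connectivity grow like $k^\delta$, and showed that $\delta=1/2$ is critical for balanced digraphs and predetermined gains.

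These results concern one algorithm, whose limit is random and in general differs from the average. Exact convergence can be restored by feeding the initial values back into the iteration. Reisizadeh \emph{et al.} \cite{RTM} proved this, in the wider setting of distributed optimization, under joint connectivity over bounded intervals; see \cite{survey} for a recent survey. For fixed networks, coded algorithms and information-theoretic lower bounds are given in \cite{CCFG} and \cite{XR}. As far as we know, there has been no noisy counterpart of the infinite flow property, that is, no criterion that separates the connectivity conditions under which some algorithm works from those under which none does.

The obstruction turns out to be statistical. A link that is active at rare and unpredictable times may be impossible to notice. Related detection problems have been studied in probability theory. Harris and Keane \cite{HK} considered coin tosses that are biased only at the times of a hidden renewal process. They showed that every bias is detectable exactly when the renewal probabilities are not square summable; see also Levin \emph{et al.} \cite{LPP}. It is well known that a hidden signal is undetectable if two independent copies of it have an overlap with a suitable exponential moment. Arias-Castro \emph{et al.} \cite{ACHZ} used this second moment argument with the unpredictable paths of \cite{BPP}. In the reverse direction, Shamov \cite{Sh} derived moment bounds on the overlap from the absolute continuity of a randomly shifted Gaussian law.

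In this paper, each agent observes only the weighted sum of measurements that drives the algorithm of \cite{LW}, possibly with receiver noise. It may process this signal in any way, using its label, the network size and a shared random seed. The noises are martingale differences with bounded conditional variances and are independent of the graphs. Except in Theorem \ref{th:signed}, the weights lie in $[0,1]$. The contributions are the following.

I. We characterize all monotone Borel connectivity conditions under which exact average consensus is possible (Theorem \ref{th:main}). Let $\alpha_S(k)$ be the weight entering a set $S$ of agents at time $k$. The role of the total flow $\sum_k\alpha_S(k)$ is taken over by the overlap $\sum_k\alpha_S(k)\alpha'_S(k)$ of two independent copies of the network. A condition suffices if and only if no random flow satisfying it has, across some cut, an overlap with a finite exponential moment. No balance is needed. Theorem \ref{th:law} gives the version for a flow with a known law, where necessity assumes spatial independence.

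II. The sufficiency proof rests on a converse to the second moment argument. A capacity argument turns the absence of exponential moments into a power series that diverges on some link of every cut. We then turn any such series into a sequential test of power one (Lemma \ref{lem:test}). The test needs only conditional second moments of the noise. The key is an inverse moment inequality for multi-affine polynomials, with no loss in the degree or the number of variables, which we have not found in the literature.

III. We evaluate the criterion in several cases. For spatially independent links that are either independent in time or renewal processes, the links with $\sum_k(E[a_{ij}(k)])^2=\infty$ must form a strongly connected digraph, and this is enough. A unit of flow across every cut in each of given consecutive intervals of lengths $h_m$ suffices if and only if $\sum_m1/h_m=\infty$. Thus, in our observation model, the exponent $1/2$ of \cite{CWCY} limits every protocol for exact averaging. If the flow up to time $n$ is only known to reach the order $\sqrt n(\log\log n)^\kappa$ infinitely often, then exact averaging is possible if and only if $\kappa>1/2$.

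Section II sets up the model. Section III states and proves the two main theorems. Section IV treats the special cases, and Section V concludes. The lemmas are in the Appendix.

Notation and symbols:\\
$\mathbb N$: the set $\{0,1,2,\ldots\}$;\\
$[n,l]$, $[n,l)$: intervals of integers, when they index time;\\
$|T|$: the number of elements of a finite set $T$;\\
$x_T$: the product $\prod_{k\in T}x_k$, with $x_\emptyset=1$;\\
$\partial_U$: the mixed derivative $\prod_{k\in U}\partial/\partial x_k$;\\
$\ind\{\cdot\}$: the indicator of an event;\\
$\|\cdot\|$, $\langle\cdot,\cdot\rangle$: the Euclidean norm and inner product;\\
$\F_\xi(k)$: the $\sigma$-field generated by $\xi(0),\ldots,\xi(k)$, trivial for $k=-1$.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

Let $\V=\{1,\ldots,N\}$, $N\ge2$. For $i\ne j$, the number $a_{ij}(k)\in[0,1]$ is the weight with which agent $i$ receives from agent $j$ at time $k$. We write $a_{ij}$ for the whole sequence and $\mathcal A(k)$ for the weight matrix at time $k$. A \emph{graph flow} is a sequence $G=\{\mathcal A(k),k\ge0\}$. With the product topology, the set $\GG$ of graph flows is a compact metrizable space.

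A connectivity condition is a Borel set $\Gamma\subseteq\GG$. It is \emph{monotone} if raising weights within $[0,1]$ never takes a flow out of $\Gamma$.

A \emph{cut} is a nonempty proper subset $S$ of $\V$. Put $\partial S=\{(i,j):i\in S,\ j\notin S\}$ and
\[
\alpha_S(k)=\sum_{(i,j)\in\partial S}a_{ij}(k),\qquad
O_S(G,G')=\sum_{k=0}^\infty\alpha_S(k)\alpha'_S(k),
\]
where primed quantities refer to $G'$. We call $O_S$ the \emph{overlap} across $S$.

\begin{definition}
A Borel probability measure $\mu$ on $\GG$ is \emph{covert at the cut $S$} if, for some $\eps>0$,
\begin{equation}\label{eq:covert}
\iint\exp\{\eps O_S(G,G')\}\,\mu(dG)\mu(dG')<\infty .
\end{equation}
It is \emph{covert} if it is covert at some cut. A set $\Gamma$ \emph{carries} $\mu$ if $\mu(\Gamma)=1$.
\end{definition}

A \emph{positive series} is an expression $F(x)=\sum_T\hat F(T)x_T$, where $T$ runs over the finite subsets of $\mathbb N$ and $\hat F(T)\ge0$. It is a nondecreasing function from nonnegative sequences to $[0,\infty]$. Its truncation $F_{\le l}$ keeps the terms with $T\subseteq[0,l]$. For $q\ge1$ and a cut $S$, define
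\[
\|F\|_q^2=\sum_Tq^{|T|}\hat F(T)^2,\qquad
\phi^S_T(G)=\sum_{(i,j)\in\partial S}\ \prod_{k\in T}a_{ij}(k),
\]
\[
F^S(G)=\sum_T\hat F(T)\phi_T^S(G)=\sum_{(i,j)\in\partial S}F(a_{ij}),\qquad
\mathcal E_q^S(\mu)=\sum_Tq^{-|T|}\Big(\int\phi^S_T\,d\mu\Big)^2 .
\]
Each $\phi_T^S$ is continuous, so $F^S$ is lower semicontinuous. By Lemma \ref{lem:energy}, $\mu$ is covert at $S$ if and only if $\mathcal E_q^S(\mu)<\infty$ for some $q$.

\subsection{Problem Formulation}

Agent $i$ has a state $x_i(k)\in\mathbb R$. The initial vector $X(0)$ is deterministic, and $\bar x=\frac1N\sum_ix_i(0)$. As in \cite{LW}, the link from $j$ to $i$ produces
\[
y_{ji}(k)=x_j(k)+f_{ji}(x_j(k)-x_i(k))\xi_{ji}(k).
\]
Agent $i$ observes the single number
\begin{equation}\label{eq:r}
r_i(k)=\sum_{j\ne i}a_{ij}(k)\big(y_{ji}(k)-x_i(k)\big)+\xi_{ii}(k),
\end{equation}
where $\xi_{ii}(k)$ is a receiver noise, possibly zero. Let $\xi(k)$ be the vector of all $\xi_{ji}(k)$.

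A \emph{protocol} is a family of Borel maps
\[
x_i(k)=\pi_{i,k}\big(x_i(0),\varsigma,r_i(0),\ldots,r_i(k-1)\big),\qquad k\ge1,\ i\in\V,
\]
where the \emph{seed} $\varsigma$ is uniform on $[0,1]$ and is common to all agents. We make three assumptions.

\textbf{(A1)} The functions $f_{ji}$ are Borel, and $|f_{ji}(x)|\le\sigma|x|+b$ for some constants $\sigma$ and $b$.

\textbf{(A2)} $E[\xi(k)|\F_\xi(k-1)]=0$ and $E[\|\xi(k)\|^2|\F_\xi(k-1)]\le\beta$ a.s., for all $k$ and some constant $\beta$.

\textbf{(A3)} The graph flow, the noise process and the seed are mutually independent.

By \emph{Gaussian receiver noise} we mean the special case in which $\xi_{ji}\equiv0$ for $j\ne i$ and the $\xi_{ii}(k)$ are independent standard normal variables.

\begin{definition}
A protocol achieves \emph{exact average consensus} if, for every $X(0)\in\mathbb R^N$ and every $i$, $x_i(k)\to\bar x$ in mean square and almost surely. A set $\Gamma$ is \emph{averageable} if a single protocol achieves this for every random graph flow with paths in $\Gamma$ and every noise model satisfying \textbf{(A1)}--\textbf{(A3)}. A law $P$ on $\GG$ is averageable if a single protocol does so for the graph flow with law $P$ and every such noise model.
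\end{definition}

\begin{remark}
The algorithm of \cite{LW} is the protocol $x_i(k+1)=x_i(k)+c(k)r_i(k)$, and exact average consensus is the notion of \cite{LW} with zero steady-state error. The observation \eqref{eq:r} arises when signals superpose on a common medium. Our impossibility results depend on this form of observation. They do not apply if a receiver is told, free of noise, which neighbours are present and can read them separately.
\end{remark}

\section{Main Results}

\begin{theorem}\label{th:main}
Let $\Gamma\subseteq\GG$ be a Borel set.

(a) If $\Gamma$ carries no covert law, then $\Gamma$ is averageable. The protocol depends only on $N$ and $\Gamma$.

(b) Suppose that $\Gamma$ is monotone and carries a covert law. Then there is a random graph flow with paths in $\Gamma$ on which, under Gaussian receiver noise, every protocol satisfies
\begin{equation}\label{eq:fail}
\PP\{x_i(k)\to\bar x\ \text{for all } i\}=0\quad\text{for Lebesgue almost every }X(0).
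\end{equation}

In particular, a monotone Borel set is averageable if and only if it carries no covert law.
\end{theorem}

\noindent\textbf{Proof:} \textbf{Steps} 1--5 prove (a), and \textbf{Step} 6 proves (b).

\medskip\noindent
\textbf{Step 1}: To construct positive series $F_n$, $n\ge1$, such that
\begin{equation}\label{eq:small}
F_n\text{ involves only the variables }x_k,\ k\ge n,\qquad \|F_n\|^2_{17n^5}\le4^{-n},
\end{equation}
and every $G\in\Gamma$ has the following property:
\begin{equation}\label{eq:cert}
\text{for every $n$ and every cut $S$, there is $(i,j)\in\partial S$ with }F_n(a_{ij})=\infty .
\end{equation}

Fix $S$ and $q$. For $B\subseteq\GG$, let
\[
\capa(B)=\inf\{\|F\|_q:\ F\text{ is a positive series and }F^S\ge1\text{ on }B\}.
\]
This set function is monotone, and it is at most $1$ because $F=1$ is allowed. We check the other two hypotheses of Choquet's theorem (Lemma \ref{lem:choquet}).

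Let compact sets $K_j$ decrease to $K$, and let $F^S\ge1$ on $K$. For $0<\delta<1$, the open set $\{F^S>1-\delta\}$ contains some $K_j$, so $\capa(K_j)\le\|F\|_q/(1-\delta)$. Hence $\capa(K_j)\to\capa(K)$.

Let sets $B_j$ increase to $B$, and put $\kappa=\lim_j\capa(B_j)$. Choose positive series $H_j$ with $H_j^S\ge1$ on $B_j$ and $\|H_j\|_q\to\kappa$. For $l\ge j$ we have $\|(H_j+H_l)/2\|_q\ge\capa(B_j)$, so $\{H_j\}$ is a Cauchy sequence by the parallelogram law. Given $\delta>0$, pass to a subsequence with $\|H_1\|_q+\sum_j\|H_{j+1}-H_j\|_q\le\kappa+\delta$. The coefficientwise supremum $H$ of this subsequence satisfies $\|H\|_q\le\kappa+\delta$ and $H^S\ge1$ on $B$. Hence $\capa(B)=\kappa$.

Now let $K\subseteq\Gamma$ be compact and nonempty. For a probability measure $\mu$ on $K$, put
\[
e_l(\mu)=\sum_{T\subseteq[0,l]}q^{-|T|}\Big(\int\phi_T^S\,d\mu\Big)^2 .
\]
These are continuous functions on a weakly compact set. By the hypothesis and Lemma \ref{lem:energy}, they increase to $\infty$ at every $\mu$. By compactness, their minima $e_l^*$ also tend to $\infty$.

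Let $\mu_l$ be a minimizer. Differentiating $e_l$ along the segment from $\mu_l$ to the point mass at $G\in K$ gives
\[
\sum_{T\subseteq[0,l]}q^{-|T|}\Big(\int\phi_T^S\,d\mu_l\Big)\phi_T^S(G)\ge e_l^* .
\]
So the series with coefficients $\hat F(T)=q^{-|T|}\int\phi_T^S\,d\mu_l/e_l^*$, $T\subseteq[0,l]$, has $F^S\ge1$ on $K$ and $\|F\|_q^2=1/e_l^*$. Thus $\capa(K)=0$, and Lemma \ref{lem:choquet} gives $\capa(\Gamma)=0$.

For each $j\ge1$ and each cut $S$, take a series with norm at most $2^{-j}$ and $F^S\ge1$ on $\Gamma$, and add all of them. This shows:
\begin{equation}\label{eq:oneq}
\text{for every $q$, some $F$ has $\|F\|_q<\infty$ and $F^S=\infty$ on $\Gamma$ for all cuts $S$.}
\end{equation}
Take $q=17n^5$ and set $x_0=\cdots=x_{n-1}=1$ in $F$. This does not decrease $F$ on $[0,1]^{\mathbb N}$, and it multiplies $\|F\|_q^2$ by at most $2^n$. A small positive multiple of the result is the required $F_n$.

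\medskip\noindent
\textbf{Step 2}: To define the protocol.

\emph{Tests.} Let $v>0$ and let $\eta_n,\eta_{n+1},\ldots$ be real inputs. For a polynomial $H$ in $x_n,\ldots,x_l$ that is affine in each variable, put
\begin{equation}\label{eq:Q}
Q_l(H)=\sum_{U\subseteq[n,l]}\Big(\prod_{k\in U}8(v+\eta_k^2)\Big)\big(\partial_UH(\eta_n,\ldots,\eta_l)\big)^2 .
\end{equation}
For a positive series $F$ in the variables $x_k$, $k\ge n$, the \emph{test} $(F,v)$ \emph{fires} at the first $l\ge n$ with $Q_l(F_{\le l})\ge1$.

\emph{Messages.} A message is a tuple $(t,\ell,u,z)$. It consists of an integer round $t\ge1$, a label $\ell\in\V$, a rational value $u$ and a rational estimate $z$. Number the messages by distinct integers $m$ with $m\ge\max\{t,|u|,|z|\}$, identify each message with its number, and write $t(m)$ for its round. From the seed, generate independent fair signs $s_m(k)\in\{-1,1\}$ for all $m$ and $k$.

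\emph{Sending.} Agent $i$ stores a round $t_i$, an estimate $z_i$, and a table $K_i$ of messages of round $t_i$, at most one for each label. To \emph{enter round $t$ with estimate $z$}, it sets $t_i=t$ and $z_i=z$, and replaces its table by the single message
\[
\big(t,\ i,\ \lfloor t\,x_i(0)\rfloor/t,\ z\big).
\]
We say that it \emph{issues} this message. Before time $1$, every agent enters round $1$ with estimate $0$. At each time $k\ge1$, it sets
\begin{equation}\label{eq:state}
x_i(k)=z_i+\frac1{t_i}\sum_{m\in K_i}s_m(k).
\end{equation}

\emph{Listening.} For every message $m$ and every $n\ge m$, agent $i$ runs the test $(F_n,n^5)$ on the inputs
\[
\eta_k^{i,m}=t(m)\,s_m(k)\,r_i(k),\qquad k\ge n.
\]
It \emph{hears} $m$ when one of these tests fires. Only finitely many tests have started by any given time.

\emph{Updating.} After observing $r_i(k)$, $k\ge1$, agent $i$ applies the following rules in order. Ties are broken by the smallest message number.

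(R1) If it has heard a message of a round larger than $t_i$, it takes one with the largest round, and enters that round with the estimate in that message.

(R2) For each label missing from $K_i$, it adds a message of round $t_i$ with that label, if it has heard one.

(R3) If $K_i$ has $N$ messages, it enters round $t_i+1$, with the mean of their values as its estimate.

\medskip
In \textbf{Steps} 3--5 we show that this protocol works on every flow satisfying \eqref{eq:cert}. By \textbf{(A3)}, we may condition on the flow and regard it as deterministic. All constants below are independent of the flow.

Let $\F(k)$ be generated by the noises and signs up to time $k$. The \emph{configuration} $(t_i,z_i,K_i)_{i\in\V}$ used at time $k$ is $\F(k-1)$-measurable. By \textbf{(A2)} and \textbf{(A3)}, $\xi(k)$ has mean zero given $\F(k-1)$ and the signs of time $k$. Hence \eqref{eq:r} and \eqref{eq:state} give
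\begin{equation}\label{eq:mean}
E[\eta_k^{i,m}|\F(k-1)]=\sum_{j\ne i}a_{ij}(k)\big(\ind\{m\in K_j\}-\ind\{m\in K_i\}\big).
\end{equation}
If all $|z_j|\le n$, then all $|x_j(k)|\le n+N$. By \textbf{(A1)} and \textbf{(A2)}, we then have $E[r_i^2(k)|\F(k-1)]\le C_1n^2$, for a constant $C_1\ge N^2$ that depends only on $N,\sigma,b,\beta$. Since $t(m)\le m$,
\begin{equation}\label{eq:var}
E[(\eta_k^{i,m})^2|\F(k-1)]\le n^5\quad\text{whenever } n\ge\max\{m,C_1,|z_1|,\ldots,|z_N|\}.
\end{equation}

\medskip\noindent
\textbf{Step 3}: To prove that only finitely many messages are forged.

Say that $m$ is \emph{forged} at time $k$ if some agent hears it at time $k$, although it was in no table at times $1,\ldots,k$. By induction on time, every message that is heard or is in a table has been issued or forged.

Fix an integer $R\ge R_0=\max\{C_1,1+\max_i|x_i(0)|\}$. Let $\tau_R$ be the first time at which a message $m>R$ is forged. Messages $m\le R$ contain values and estimates in $[-R,R]$. Issued values also lie in this interval, and the rules only copy and average. So all estimates used at times $k\le\tau_R$ lie in $[-R,R]$.

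Fix $i$ and $n\ge m>R$. Let $\tilde\eta_k=\eta_k^{i,m}$ if, at time $k$, no table contains $m$ and all estimates lie in $[-R,R]$. Let $\tilde\eta_k=0$ otherwise. By \eqref{eq:mean} and \eqref{eq:var}, these variables have conditional mean zero and conditional second moment at most $n^5$. By Lemma \ref{lem:test}(a) and \eqref{eq:small}, the test $(F_n,n^5)$ fires on them with probability at most $4^{-n}$.

If $m$ is forged at time $\tau_R$, then $\tilde\eta_k=\eta_k^{i,m}$ for all $k\le\tau_R$. Therefore
\begin{equation}\label{eq:forge}
\PP\{\tau_R<\infty\}\le N\sum_{m>R}\sum_{n\ge m}4^{-n}\le N4^{-R}.
\end{equation}
So, almost surely, $\tau_R=\infty$ for some $R$. On $\{\tau_R=\infty\}$ we have $\sup_{i,k}|x_i(k)|\le R+N$. Hence \eqref{eq:forge} also bounds $E[\sup_{i,k}x_i^2(k)]$ by a finite constant.

\medskip\noindent
\textbf{Step 4}: To prove that $\max_it_i\to\infty$ a.s.

Within a round, the estimate of an agent is constant and its table can only grow. So if the rounds stay bounded, the configuration is eventually constant. There are countably many configurations. Fix a reachable one, $\mathcal K$, and an integer $n\ge C_1$ that is at least every message number in $\mathcal K$. Then $n\ge\max_i|z_i|$ as well, since each table contains the message issued by its owner. It suffices to prove that
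\[
B=\{\text{the configuration equals $\mathcal K$ at all times }k\ge n\}
\]
has probability zero.

Let $t$ be the largest round in $\mathcal K$. We choose a cut $S$, and a message $m_j\in K_j$ for each $j\notin S$, as follows.
\begin{itemize}
\item If some agents are in a round below $t$, let $S$ be the set of these agents, and let $m_j$ be any message in $K_j$.
\item Otherwise all agents are in round $t$. By (R3), no table is full, so some label $\ell$ is missing from some table. Let $S$ be the set of agents that lack this label, and note that $\ell\notin S$. Let $m_j$ be the message of $K_j$ with label $\ell$.
\end{itemize}
In both cases, no agent in $S$ holds any $m_j$. If an agent in $S$ hears some $m_j$, then the configuration changes by (R1) or (R2).

By \eqref{eq:cert}, there is $(i,j)\in\partial S$ with $F_n(a_{ij})=\infty$. Using the tables of $\mathcal K$, define the deterministic sequence
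\[
\nu_k=\sum_{j':\,m_j\in K_{j'}}a_{ij'}(k).
\]
Then $a_{ij}(k)\le\nu_k\le N$, so $F_n(\nu)=\infty$.

Let $\tilde\eta_k=\eta_k^{i,m_j}$ if the configuration at time $k$ is $\mathcal K$, and $\tilde\eta_k=\nu_k$ otherwise. By \eqref{eq:mean} and \eqref{eq:var}, $\tilde\eta_k$ has conditional mean $\nu_k$ and conditional second moment at most $n^5$. By Lemma \ref{lem:test}(b), the test $(F_n,n^5)$ fires on this sequence a.s. On $B$ this is a test run by agent $i$, so agent $i$ hears $m_j$ and the configuration changes. Hence $\PP(B)=0$.

\medskip\noindent
\textbf{Step 5}: To prove that $x_i(k)\to\bar x$.

Work on the event $\{\tau_R=\infty\}$, and let $t>R$. No message of round $t$ or $t+1$ is forged, because its number is at least its round. So when an agent enters round $t+1$ by (R3), its table consists of issued messages. Every agent has then entered round $t$, and the new estimate is
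\[
\bar x_t=\frac1N\sum_{\ell=1}^N\frac{\lfloor t\,x_\ell(0)\rfloor}{t},\qquad |\bar x_t-\bar x|\le\frac1t .
\]
An agent that enters round $t+1$ by (R1) copies the estimate of an agent that entered this round earlier. Thus the first entry is by (R3), and all entries have the estimate $\bar x_t$.

By \textbf{Step} 4, it follows that $t_i\to\infty$ for every $i$. For all large $k$,
\[
|x_i(k)-\bar x|\le\frac1{t_i-1}+\frac N{t_i}.
\]
This proves almost sure convergence. Mean square convergence follows from \textbf{Step} 3 by dominated convergence. This proves (a).

\medskip\noindent
\textbf{Step 6}: To prove the following claim. \emph{Suppose that the law of the flow is covert at $S$, and that the weights on $\partial S$ are independent of the weights inside $S$. Then, under Gaussian receiver noise, every protocol satisfies \eqref{eq:fail}.}

The claim implies (b). Indeed, take a law carried by $\Gamma$ and covert at $S$, and raise all weights inside $S$ to $1$. The paths stay in $\Gamma$, and $O_S$ is unchanged.

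To prove the claim, let $\omega$ consist of the seed and the weights inside $S$. Let $\vartheta$ consist of all other weights and the noises of the agents outside $S$. Put
\[
\zeta(k)=(\xi_{ii}(k))_{i\in S},\qquad
d(k)=\Big(\sum_{j\notin S}a_{ij}(k)(x_j(k)-x_i(k))\Big)_{i\in S},\qquad w(k)=d(k)+\zeta(k).
\]
The sequence $\zeta$ is independent of $(\omega,\vartheta)$.

Fix the initial states in $S$. By induction on $k$, each state $x_i(k)$, $i\in S$, is a function $\psi_{i,k}(\omega,w)$ of $\omega$ and $w(0),\ldots,w(k-1)$. These functions do not depend on the initial states outside $S$. Once those are also fixed, all states are determined by $\omega$, $\vartheta$ and the past of $w$. So we can write
\[
d(k)=D_k(\omega,\vartheta,w(0),\ldots,w(k-1)).
\]

Take $\eps$ from \eqref{eq:covert}. For an integer $n\ge1$, let $\lambda_k=n$ for $k<n$ and $\lambda_k=\sqrt\eps$ for $k\ge n$. Define
\[
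D^n_k=D_k\,\ind\{\|D_k\|\le\lambda_k\alpha_S(k)\},\qquad
w^n(k)=D_k^n(\omega,\vartheta,w^n(0),\ldots,w^n(k-1))+\zeta(k).
\]
We have $\|d(k)\|\le\alpha_S(k)\max_{i,j}|x_i(k)-x_j(k)|$. Hence, on the event in \eqref{eq:fail}, $w=w^n$ for some $n$.

Let $P_0$ be the law of $(\omega,\zeta)$, with expectation $E_0$. With respect to the corresponding marginal of $P_0$, the law of $(\omega,w^n(0),\ldots,w^n(l))$ has the density
\[
\Lambda_l(\omega,w)=\int L_l(D^n)\,\PP(d\vartheta|\omega),\qquad
L_l(D)=\exp\sum_{k\le l}\Big(\langle D_k,w(k)\rangle-\frac12\|D_k\|^2\Big).
\]
Let $D$ and $D'$ denote $D^n$ evaluated at $\vartheta$ and at $\vartheta'$. Then
\[
L_l(D)L_l(D')=L_l(D+D')\exp\sum_{k\le l}\langle D_k,D_k'\rangle
\le L_l(D+D')\exp\{n^3N^4+\eps O_S(G,G')\}.
\]
For fixed $\omega,\vartheta,\vartheta'$, the factor $L_l(D+D')$ has mean one when $w$ is standard Gaussian, since $D_k+D'_k$ depends only on the past of $w$. The weights on $\partial S$ are independent of $\omega$. So \eqref{eq:covert} gives $\sup_lE_0[\Lambda_l^2]<\infty$. The density martingale is therefore uniformly integrable, and the law of $(\omega,w^n)$ is absolutely continuous with respect to $P_0$.

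Fix $i\in S$. If the probability in \eqref{eq:fail} is positive, it follows that $P_0\{\lim_k\psi_{i,k}=\bar x\}>0$. These events are disjoint for different values of $\bar x$. Neither $P_0$ nor $\psi_{i,k}$ depends on the initial states outside $S$. Thus, as those states vary, the probability in \eqref{eq:fail} can be positive for at most countably many values of $\bar x$. Fubini's theorem proves the claim. \qed

\medskip
We next suppose that the law of the flow is known. Call a random flow \emph{spatially independent} if the pairs of sequences $(a_{ij},a_{ji})$, $i<j$, are mutually independent. This allows undirected graphs and any dependence in time.

\begin{theorem}\label{th:law}
Let $P$ be a probability law on $\GG$.

(a) If no covert law is absolutely continuous with respect to $P$, then $P$ is averageable. In particular, $P$ is averageable if two independent samples from $P$ satisfy $O_S(G,G')=\infty$ a.s.\ for every cut $S$.

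(b) If $P$ is spatially independent and some covert law is absolutely continuous with respect to $P$, then no protocol achieves exact average consensus under Gaussian receiver noise.
\end{theorem}

\noindent\textbf{Proof:} (a) Fix $S$ and $q$. Among the positive series supported on subsets of $[0,l]$, let $H_l$ minimize $\int e^{-H^S}dP+\|H\|_q^2$. A minimizer exists because the problem is finite-dimensional and coercive. Comparison with $H=0$ gives $\|H_l\|_q\le1$.

Put $\varphi_l=e^{-H_l^S}$. Increasing one coefficient cannot lower the objective, so
\[
\int\phi_T^S\varphi_l\,dP\le2q^{|T|}\hat H_l(T),\qquad T\subseteq[0,l].
\]
Hence $\sum_{T\subseteq[0,l]}q^{-|T|}(\int\phi_T^S\varphi_l\,dP)^2\le4$. Along a subsequence, $\varphi_l$ converges weakly in $L^2(P)$ to some $\varphi\ge0$, and Fatou's lemma gives
\[
\sum_Tq^{-|T|}\Big(\int\phi_T^S\varphi\,dP\Big)^2\le4 .
\]
If $\varphi\ne0$, the law with density proportional to $\varphi$ is covert by Lemma \ref{lem:energy}. So $\varphi=0$, and $H_l^S\to\infty$ in probability along the subsequence.

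Choose $l_j$ with $P\{H_{l_j}^S<2^j\}\le2^{-j}$. Then $F=\sum_{j\ge1}2^{-j}H_{l_j}$ has $\|F\|_q\le1$, and $F^S=\infty$ a.s.\ by the Borel--Cantelli lemma. Summing over the cuts, we obtain \eqref{eq:oneq}, for all integers $q$, on a Borel set of probability one. The remainder of the proof of Theorem \ref{th:main}(a) uses only \eqref{eq:oneq}.

For the last assertion, if $\mu\ll P$, then $O_S=\infty$ holds $\mu\otimes\mu$-a.s., so $\mu$ is not covert.

(b) Let $\mu\ll P$ be covert at $S$. Replace $d\mu/dP$ by its conditional expectation under $P$ given the weights on $\partial S$. The new law $\tilde\mu$ has the same marginal on these weights, so it is covert at $S$. Under $\tilde\mu$, they are still independent of the weights inside $S$. A protocol that converges a.s.\ under $P$ also converges a.s.\ under $\tilde\mu\ll P$. This contradicts \textbf{Step} 6. \qed

\begin{remark}
Several ingredients are classical. The capacity in \textbf{Step} 1 and its duality with energy follow Meyers \cite{Me}. The expansion of an overlap moment into squared mixed moments also underlies the low-degree method \cite{KWB}. Tests of power one go back to Robbins and his coauthors \cite{Ro}, shared randomness against an arbitrarily varying channel to \cite{BBT}, and the use of rounds to network synchronizers \cite{Aw}. \textbf{Step} 6 adapts the second moment argument of \cite{HK} and \cite{ACHZ} to a closed loop.
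\end{remark}

\begin{remark}
The derivative terms in \eqref{eq:Q} are what link the two halves of the proof. The plain statistic $F_{\le l}(\eta)$ has the large mean $F_{\le l}(\nu)$, but a large mean does not make a polynomial of high degree large with high probability. The added terms exclude such cancellation. Their only cost is to replace the norm $\|F\|_v$ by $\|F\|_{17v}$. This constant is harmless, because convergence of the states forces the signal amplitude to vanish, so that every $q$ has to be handled anyway.
\end{remark}

\section{Special Cases}

For a random graph flow, let $\mathcal G_2$ be the digraph on $\V$ that has an edge from $j$ to $i$ exactly when
\[
\sum_{k=0}^\infty\big(E[a_{ij}(k)]\big)^2=\infty .
\]

\subsection{Markovian switching flow}

\begin{theorem}\label{th:markov}
(a) Let $\{\mathcal A(k)\}$ be an irreducible homogeneous Markov chain on a countable set of matrices with weights in $[0,1]$, started at $A_0$. Suppose that the union of the digraphs of its states is strongly connected, and that $\sum_k\PP\{\mathcal A(k)=A_0\}^2=\infty$. Then its law is averageable.

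(b) Let the flow be spatially independent. Suppose that each $a_{ij}$ is either identically zero or the indicator that some countable homogeneous Markov chain is at its deterministic initial state. Then the law is averageable if and only if $\mathcal G_2$ is strongly connected.
\end{theorem}

\noindent\textbf{Proof:} (a) Two independent copies form a Markov chain for which $(A_0,A_0)$ is recurrent. Every pair $(A,A)$ is accessible from this state, so it is visited infinitely often a.s. For each cut $S$, some state $A$ has a positive weight on $\partial S$. Hence $O_S=\infty$ a.s., and Theorem \ref{th:law}(a) applies.

(b) For a nonzero link, $\sum_ka_{ij}(k)a'_{ij}(k)$ counts the visits of a pair of independent chains to its initial state. Its mean is $\sum_k(E[a_{ij}(k)])^2$. The count is a.s.\ infinite if this mean is infinite, and is geometrically distributed otherwise. If $\mathcal G_2$ is strongly connected, Theorem \ref{th:law}(a) applies. If not, some cut is entered by no edge of $\mathcal G_2$. The law is covert at that cut by Lemma \ref{lem:energy}, and Theorem \ref{th:law}(b) applies. \qed

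\begin{remark}
The series in (a) diverges for every positive recurrent chain, and for some null recurrent ones. In (b), suppose that the gaps between activations of a link have probabilities asymptotic to $Ck^{-1-\kappa}$, $0<\kappa<1$. Then $E[a_{ij}(k)]$ is of order $k^{\kappa-1}$ \cite{Do}. The link has infinite flow for every $\kappa$, but it belongs to $\mathcal G_2$ only for $\kappa\ge1/2$. Similarly, consider two agents that are linked whenever a simple random walk on $\mathbb Z^d$ is at its starting point. They are linked infinitely often for both $d=1$ and $d=2$. Exact averaging is possible for $d=1$ and impossible for $d=2$.
\end{remark}

\subsection{Independent graph flow}

\begin{theorem}\label{th:indep}
Let $\mathcal A(0),\mathcal A(1),\ldots$ be independent, with weights in $[0,1]$. If $\mathcal G_2$ is strongly connected, then the law of the flow is averageable. If the flow is also spatially independent, the converse holds.
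\end{theorem}

\noindent\textbf{Proof:} For a fixed link, the variables $Z_k=a_{ij}(k)a'_{ij}(k)\in[0,1]$ are independent, with means $(E[a_{ij}(k)])^2$. If the means are not summable, then $\sum_kZ_k=\infty$ a.s.\ by Lemma \ref{lem:bc}. If they are summable, then
\[
E\Big[\exp\sum_kZ_k\Big]\le\exp\Big\{(e-1)\sum_kE[Z_k]\Big\}<\infty .
\]
We conclude as in Theorem \ref{th:markov}(b). \qed

\subsection{Lower bounds on the accumulated flow}

Here no law is given. Put $\Phi_S(n)=\sum_{k<n}\alpha_S(k)$.

\begin{theorem}\label{th:env}
Let $I_1,I_2,\ldots$ be consecutive intervals that partition $\mathbb N$, with lengths $h_m$. Let $g$ be nondecreasing, with $0<g(n)\le n$ for $n\ge1$. In each case below, $\Gamma$ is the set of flows in $\GG$ that have the stated property for every cut $S$.

(i) If the property is $\sum_{k\in I_m}\alpha_S(k)\ge1$ for all $m$, then $\Gamma$ is averageable if and only if $\sum_m1/h_m=\infty$.

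(ii) If the property is $\liminf_n\Phi_S(n)/g(n)>0$, then $\Gamma$ is averageable if and only if $\sum_ng^2(n)/n^2=\infty$.

(iii) If the property is $\limsup_n\Phi_S(n)/g(n)>0$, then $\Gamma$ is averageable if and only if
\[
\sum_{n\ge1}\frac1n\exp\Big\{-\eps\,\frac{g^2(n)}{n}\Big\}<\infty\quad\text{for every }\eps>0 .
\]
\end{theorem}

\noindent\textbf{Proof:} All three sets are Borel and monotone, so Theorem \ref{th:main} applies. Put $\gamma_m=g^2(2^m)/2^m$. For $2^m\le n<2^{m+1}$, we have $\gamma_m/2\le g^2(n)/n\le2\gamma_{m+1}$. Hence the condition in (ii) is equivalent to $\sum_m\gamma_m=\infty$. The condition in (iii) is equivalent to $\sum_me^{-\eps\gamma_m}<\infty$ for every $\eps>0$.

\emph{Sufficiency.} Suppose that $\Gamma$ carries a law $\mu$ that is covert at $S$. Let $C$ be the integral in \eqref{eq:covert}, and put $\bar\alpha(k)=\int\alpha_S(k)\,d\mu$. Then
\[
\sum_k\bar\alpha^2(k)=\iint O_S\,d\mu\,d\mu<\infty .
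\]
We show that the stated condition fails in each case.

In (i), the Cauchy inequality gives $\sum_{k\in I_m}\bar\alpha^2(k)\ge1/h_m$. So $\sum_m1/h_m<\infty$.

In (ii), Fatou's lemma gives $\liminf_n\sum_{k<n}\bar\alpha(k)/g(n)>0$. By Hardy's inequality,
\[
\sum_{n\ge1}\Big(\frac1n\sum_{k<n}\bar\alpha(k)\Big)^2\le4\sum_k\bar\alpha^2(k).
\]
So $\sum_ng^2(n)/n^2<\infty$.

In (iii), fix $\delta>0$ and let $B_m=\{\Phi_S(2^{m+1})\ge\delta g(2^m)\}$. If $\mu(B_m)>0$, then two independent samples conditioned on $B_m$ have mean overlap at least $\delta^2\gamma_m/2$, by the Cauchy inequality. Jensen's inequality gives
\[
C\ge\mu(B_m)^2\exp\{\eps\delta^2\gamma_m/2\}.
\]
If the condition in (iii) held, then $\sum_m\mu(B_m)<\infty$ for every $\delta$. The Borel--Cantelli lemma would give $\Phi_S(n)/g(n)\to0$ $\mu$-a.s., contrary to $\mu(\Gamma)=1$.

\emph{Necessity.} Fix a cut $S$. Give all links between $S$ and its complement, in both directions, a common weight $a(k)$, and give all other links the weight $1$. Every cut then has flow at least $a(k)$ at time $k$. It suffices to find a random sequence $a$ with the required property, such that $\sum_ka(k)a'(k)$ has a finite exponential moment. Unspecified values of $a$ are zero.

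In (i), let $a=1$ at one uniformly chosen time of each $I_m$, independently over $m$. The overlap is a sum of independent indicators with summable means $1/h_m$.

In (ii), let $a(k)=g(2^{m+2})/2^{m+2}$ on $[2^m,2^{m+1})$, $m\ge0$. Then $\sum_{k<n}a(k)\ge g(n)/4$ for $n\ge2$, and $\sum_ka^2(k)=\frac14\sum_m\gamma_{m+2}<\infty$.

In (iii), choose $\eps$ such that $\chi_m=e^{-\eps\gamma_m}$ is not summable, and put $p_m=\chi_m/(\chi_1+\cdots+\chi_m)$. By the Abel--Dini theorem, $\sum_mp_m=\infty$ and $\sum_mp_m^2/\chi_m<\infty$. Independently for each $m\ge1$, with probability $p_m$, put a \emph{burst} $a(k)=g(2^m)/2^m$ on $[2^{m-1},2^m)$. Infinitely many bursts occur a.s., and each gives $\sum_{k<2^m}a(k)\ge g(2^m)/2$. A burst common to two copies contributes $\gamma_m/2$ to the overlap. Hence
\[
E\Big[\exp\Big\{2\eps\sum_ka(k)a'(k)\Big\}\Big]\le\prod_m\big(1+p_m^2/\chi_m\big)<\infty .
\]
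This completes the proof. \qed

\begin{remark}
If the interval in (i) that starts at time $k$ has length of order $k^\delta$, $0\le\delta<1$, the condition is $\delta\le1/2$. In (ii), $g(n)$ of order $\sqrt n/(\log n)^\kappa$ suffices exactly when $\kappa\le1/2$. In (iii), $g(n)$ of order $\sqrt n(\log\log n)^\kappa$ suffices exactly when $\kappa>1/2$. Case (iii) allows arbitrarily long outages, and different cuts may be served at unrelated times.

The counterexamples are undirected, so assuming balance does not change these thresholds. If $g(n)\to\infty$, Lemma \ref{lem:bc} shows that the properties in (ii) and (iii) can be checked on the conditional digraphs of \cite{LW}, with $E[\alpha_S(k)|\F_{\mathcal A}(k-1)]$ in place of $\alpha_S(k)$.
\end{remark}

\begin{remark}
Take $g(n)$ of order $\sqrt{n\log n}$ in (iii), so that $\gamma_m$ is of order $m$ and $\Gamma$ is averageable. Independent bursts with probabilities $1/m$ give a flow in $\Gamma$ whose overlap across $S$ is a.s.\ finite. So almost surely infinite overlap is not necessary for averaging.

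For the same $g$, let $c$ be any square summable gain. The $m$th burst contributes at most $(\gamma_m\sum_{2^{m-1}\le k<2^m}c^2(k))^{1/2}$ to $\sum_kc(k)a(k)$, and this quantity has lower limit zero. Hence some flow in $\Gamma$ has $\sum_kc(k)\alpha_S(k)<\infty$. Series of degree one, which correspond to gain sequences, are therefore not enough in \eqref{eq:oneq}.
\end{remark}

\begin{remark}
Knowledge of $N$ cannot be dropped from Theorem \ref{th:main}(a). Consider (iii) with $g(n)=n$ and Gaussian receiver noise. Suppose that agents $1$ and $2$ use the same maps for $N=2$ and $N=3$, and that these maps work for $N=2$. Link the two agents permanently, and let $X(0)=(0,0,3)^T$. If agent $3$ is cut off from some time on, only finitely many of their Gaussian observations are shifted. The joint law of the seed and their observations is then absolutely continuous with respect to the two-agent law, so $x_1(k)\to0$ a.s. Wait for a time $n$ with $\PP\{|x_1(n)|<1/2\}>1/2$. Connect agent $3$ fully during $[n,2n)$, cut it off again, and repeat. The resulting flow lies in $\Gamma$, but $x_1(k)$ does not converge to $\bar x=1$.
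\end{remark}

\subsection{Signed weights}

For series of degree one, the protocol also tolerates signed and unbounded weights.

\begin{theorem}\label{th:signed}
Assume \textbf{(A1)}--\textbf{(A3)}, and let the weights be real. Suppose that $\bar a_{ij}(k)=E[a_{ij}(k)|\F_{\mathcal A}(k-1)]\ge0$ and $E[a_{ij}^2(k)|\F_{\mathcal A}(k-1)]\le\rho$ a.s., for a constant $\rho$. Let $c(k)\ge0$ be deterministic, with $\sum_kc^2(k)<\infty$ and
\[
\sum_kc(k)\sum_{(i,j)\in\partial S}\bar a_{ij}(k)=\infty\quad\text{a.s., for every cut }S .
\]
Then a protocol depending only on $N$ and $c$ achieves exact average consensus.
\end{theorem}

\noindent\textbf{Proof:} In \textbf{Step} 2, take for $F_n$ a positive multiple of $\sum_{k\ge n}c(k)x_k$ that satisfies \eqref{eq:small}. Instead of conditioning on the flow, include $\mathcal A(0),\ldots,\mathcal A(k)$ in $\F(k)$. By \textbf{(A3)}, the weights, noises and signs of time $k$ are conditionally independent given $\F(k-1)$. So \eqref{eq:mean} holds with $\bar a_{ij}(k)$ in place of $a_{ij}(k)$, and \eqref{eq:var} holds with $C_1$ depending also on $\rho$. \textbf{Steps} 3 and 5 are unchanged.

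In \textbf{Step} 4, consider any $(i,j)\in\partial S$. By \eqref{eq:var}, the martingale series
\[
\sum_{k\ge n}c(k)\big(\eta_k^{i,m_j}-E[\eta_k^{i,m_j}|\F(k-1)]\big)
\]
converges a.s.\ on $B$. On $B$, the conditional means are at least $\bar a_{ij}(k)$. Hence, a.s.\ on $B$, we have $\sum_{k=n}^lc(k)\eta_k^{i,m_j}\to\infty$ for at least one such pair. The term $U=\emptyset$ in \eqref{eq:Q} then makes its test fire. So again $\PP(B)=0$. \qed

\begin{remark}
The flows of \cite[Theorem 1]{LW} satisfy these hypotheses with $c(k)=1/(k+1)$. Indeed, the sum of $\bar a_{ij}(k)$ over $\partial S$ and $k\in[mh,(m+1)h)$ is bounded and nonnegative. By their condition (b.1), its conditional mean given $\F_{\mathcal A}(mh-1)$ is at least $\theta/2$, and Lemma \ref{lem:bc} gives the divergence. Theorem \ref{th:signed} needs no conditional balance and leaves no steady-state error. In exchange, it uses labels, the network size, a shared seed and memory, none of which the algorithm of \cite{LW} needs.
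\end{remark}

\section{Conclusion}

We have characterized the monotone Borel connectivity conditions under which exact average consensus is possible, for weights in $[0,1]$ and agents that observe only a noisy sum of relative states. The criterion is that no random flow satisfying the condition has, across a cut, an overlap with an independent copy that has a finite exponential moment. For independent links, it replaces the divergence of the sum of the mean weights by the divergence of the sum of their squares.

The protocol establishes what is possible and is not meant to be efficient. It uses unbounded memory, and we give no convergence rate. Knowledge of the network size cannot be dropped in general. We do not know whether the labels and the shared seed can be. It also remains to find a necessary and sufficient condition for a known law with spatially dependent links, where the links inside a set of agents may reveal when the links entering it are active.

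\section*{Appendix}
\setcounter{lemma}{0}
\def\thelemma{A.\arabic{lemma}}
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}

\begin{lemma}\label{lem:energy}
For a cut $S$ and a probability law $\mu$ on $\GG$, the following are equivalent:

(i) $\mu$ is covert at $S$;

(ii) for every $(i,j)\in\partial S$, the sum $\sum_ka_{ij}(k)a'_{ij}(k)$ has a finite exponential moment under $\mu\otimes\mu$;

(iii) $\mathcal E_q^S(\mu)<\infty$ for some $q\ge1$.
\end{lemma}

\noindent\textbf{Proof:} Write $e,e'$ for elements of $\partial S$, and put $M_e(T)=\int\prod_{k\in T}a_e(k)\,d\mu$. Expanding the product gives
\begin{equation}\label{eq:expand}
\sum_Tq^{-|T|}M_e(T)M_{e'}(T)=\iint\prod_k\Big(1+\frac{a_e(k)a'_{e'}(k)}q\Big)\,d\mu\,d\mu .
\end{equation}
Each sum in (ii) is at most $O_S$, so (i) implies (ii).

Under (ii), the inequality $1+x\le\exp x$ shows that \eqref{eq:expand} is finite for $e=e'$ and large $q$. Since $(\sum_eM_e(T))^2\le N^2\sum_eM_e(T)^2$, (iii) follows.

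Finally, $\mathcal E_q^S(\mu)$ is the sum of \eqref{eq:expand} over all $e,e'$. For any $G$ and $G'$, some pair $e,e'$ has $\sum_ka_e(k)a'_{e'}(k)\ge O_S/N^4$. Since $1+x\ge\exp(x/2)$ on $[0,1]$,
\[
\mathcal E_q^S(\mu)\ge\iint\exp\{O_S/(2qN^4)\}\,d\mu\,d\mu .
\]
So (iii) implies (i). \qed

\begin{lemma}\label{lem:test}
Let $F$ be a positive series in the variables $x_k$, $k\ge n$, and let $v>0$. Let $\{\eta_k,\F(k)\}$ be an adapted sequence with
\[
E[\eta_k|\F(k-1)]=\nu_k,\qquad E[\eta_k^2|\F(k-1)]\le v\quad\text{a.s.},\quad k\ge n,
\]
where the numbers $\nu_k\ge0$ are deterministic. Define $Q_l$ by \eqref{eq:Q}.

(a) If all $\nu_k=0$, then $\PP\{Q_l(F_{\le l})\ge1\text{ for some }l\ge n\}\le\|F\|_{17v}^2$.

(b) If $F_{\le l}(\nu)>0$, then
\[
E\Big[\frac1{Q_l(F_{\le l})}\Big]\le\frac1{F_{\le l}(\nu)^2}.
\]
In particular, if $F(\nu)=\infty$, then the test $(F,v)$ fires a.s.
\end{lemma}

\noindent\textbf{Proof:} For a constant $H$, put $Q_{n-1}(H)=H^2$. We first record a recursion. Let $H=H_0+x_kH_1$, where $H_0$ and $H_1$ involve only $x_n,\ldots,x_{k-1}$. For $\iota=0,1$, let $p_\iota$ be the vector with coordinates
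\[
\Big(\prod_{j\in U}8(v+\eta_j^2)\Big)^{1/2}\partial_UH_\iota(\eta_n,\ldots,\eta_{k-1}),\qquad U\subseteq[n,k-1].
\]
These vectors are $\F(k-1)$-measurable. For any real $y$, we have $Q_{k-1}(H_0+yH_1)=\|p_0+yp_1\|^2$. Splitting \eqref{eq:Q} according to whether $k\in U$ gives
\begin{equation}\label{eq:rec}
Q_k(H)=\|p_0+\eta_kp_1\|^2+8(v+\eta_k^2)\|p_1\|^2 .
\end{equation}

(a) Put $q=17v$, and assume that $\|F\|_q<\infty$. By \eqref{eq:rec},
\begin{equation}\label{eq:null}
E[Q_k(H)|\F(k-1)]\le Q_{k-1}(H_0)+q\,Q_{k-1}(H_1).
\end{equation}
For $k\ge n-1$ and a finite set $T\subseteq[k+1,\infty)$, let
\[
F^{k,T}(x)=\sum_{U\subseteq[n,k]}\hat F(U\cup T)x_U,\qquad W_k=\sum_{T}q^{|T|}Q_k(F^{k,T}).
\]
Since $F^{k,T}=F^{k-1,T}+x_kF^{k-1,T\cup\{k\}}$, inequality \eqref{eq:null} shows that $W_k$ is a nonnegative supermartingale. We have $W_{n-1}=\|F\|_q^2$, and the term $T=\emptyset$ gives $W_k\ge Q_k(F_{\le k})$. The maximal inequality for nonnegative supermartingales proves (a).

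(b) We claim that
\begin{equation}\label{eq:onestep}
E\Big[\frac1{Q_k(H)}\Big|\F(k-1)\Big]\le\frac1{Q_{k-1}(H_0+\nu_kH_1)}
\end{equation}
whenever the denominator on the right is positive. Put
\[
p=p_0+\nu_kp_1\ne0,\qquad \zeta=\eta_k-\nu_k,\qquad D=\|p\|^2+4v\|p_1\|^2,\qquad Z=\frac{\zeta\langle p,p_1\rangle}{D}.
\]
Since $\nu_k^2\le v$, we have $\zeta^2\le2(v+\eta_k^2)$, and so $8(v+\eta_k^2)\ge4v+2\zeta^2$. Since $\|p\|^2\le D$, we have $Z^2\le\zeta^2\|p_1\|^2/D$. Hence \eqref{eq:rec} gives
\[
Q_k(H)\ge D+2\zeta\langle p,p_1\rangle+3\zeta^2\|p_1\|^2\ge D(1+2Z+3Z^2)>0 .
\]
Now
\[
(1+2Z+3Z^2)(1-2Z+3Z^2)=1+2Z^2+9Z^4\ge1,
\]
so $1/Q_k(H)\le(1-2Z+3Z^2)/D$. Given $\F(k-1)$, the variable $Z$ has mean zero and second moment at most $v\|p_1\|^2/\|p\|^2$. Therefore
\[
E\Big[\frac1{Q_k(H)}\Big|\F(k-1)\Big]\le\frac{\|p\|^2+3v\|p_1\|^2}{D\|p\|^2}\le\frac1{\|p\|^2},
\]
which is \eqref{eq:onestep}.

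Apply \eqref{eq:onestep} to the polynomials
\[
H^{(k)}=F_{\le l}(x_n,\ldots,x_k,\nu_{k+1},\ldots,\nu_l),\qquad n\le k\le l .
\]
Their coefficients are deterministic. Starting from the constant $H^{(n-1)}=F_{\le l}(\nu)>0$, we find that $Q_k(H^{(k)})$ stays positive and that its reciprocal is a supermartingale. This proves the inequality in (b). Finally, the probability that the test never fires is at most $\PP\{Q_l(F_{\le l})<1\}\le F_{\le l}(\nu)^{-2}$, which tends to zero if $F(\nu)=\infty$. \qed

\begin{lemma}[Choquet; see {\cite[Ch.~III]{DM}}]\label{lem:choquet}
Let $\capa$ be a monotone real-valued function on all subsets of a compact metrizable space. Suppose that it is continuous along increasing sequences of sets and along decreasing sequences of compact sets. Then every Borel set $B$ satisfies $\capa(B)=\sup\{\capa(K):K\subseteq B,\ K\text{ compact}\}$.
\end{lemma}

\begin{lemma}[\cite{Fr}]\label{lem:bc}
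Let $\{Z_k,\F(k)\}$ be a uniformly bounded nonnegative adapted sequence. Almost surely, the series $\sum_kZ_k$ and $\sum_kE[Z_k|\F(k-1)]$ converge or diverge together, and when they diverge, the ratio of their partial sums tends to one.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{TN} B. Touri and A. Nedi\'c, ``On ergodicity, infinite flow, and consensus in random models,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.

\bibitem{HM} M. Huang and J. H. Manton, ``Coordination and consensus of networked agents with noisy measurements: Stochastic algorithms and asymptotic behavior,'' \emph{SIAM J. Control Optim.}, vol.~48, 2009.

\bibitem{KM} S. Kar and J. M. F. Moura, ``Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise,'' \emph{IEEE Trans. Signal Process.}, vol.~57, 2009.

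\bibitem{LZ} T. Li and J.-F. Zhang, ``Consensus conditions of multi-agent systems with time-varying topologies and stochastic communication noises,'' \emph{IEEE Trans. Autom. Control}, vol.~55, 2010.

\bibitem{HDNM} M. Huang, S. Dey, G. N. Nair and J. H. Manton, ``Stochastic consensus over noisy networks with Markovian and arbitrary switches,'' \emph{Automatica}, vol.~46, 2010.

\bibitem{H} M. Huang, ``Stochastic approximation for consensus: A new approach via ergodic backward products,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.

\bibitem{LW} T. Li and J. Wang, ``Distributed averaging with random network graphs and noises,'' arXiv:1702.03478, 2017.

\bibitem{CWCY} G. Chen, L. Y. Wang, C. Chen and G. Yin, ``Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

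\bibitem{RTM} H. Reisizadeh, B. Touri and S. Mohajer, ``Distributed optimization over time-varying graphs with imperfect sharing of information,'' arXiv:2106.08469, 2021.

\bibitem{survey} Z. Chen, N. Michelusi, T. Charalambous and K. Huang, ``Distributed consensus, optimization, and learning under communication constraints,'' arXiv:2611.06524, 2026.

\bibitem{CCFG} R. Carli, G. Como, P. Frasca and F. Garin, ``Distributed averaging on digital erasure networks,'' \emph{Automatica}, vol.~47, 2011.

\bibitem{XR} A. Xu and M. Raginsky, ``Information-theoretic lower bounds for distributed function computation,'' arXiv:1509.00514, 2015.

\bibitem{HK} M. Harris and M. Keane, ``Random coin tossing,'' \emph{Probab. Theory Related Fields}, vol.~109, 1997.

\bibitem{LPP} D. A. Levin, R. Pemantle and Y. Peres, ``A phase transition in random coin tossing,'' \emph{Ann. Probab.}, vol.~29, 2001.

\bibitem{ACHZ} E. Arias-Castro, E. J. Cand\`es, H. Helgason and O. Zeitouni, ``Searching for a trail of evidence in a maze,'' \emph{Ann. Statist.}, vol.~36, 2008.

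\bibitem{BPP} I. Benjamini, R. Pemantle and Y. Peres, ``Unpredictable paths and percolation,'' \emph{Ann. Probab.}, vol.~26, 1998.

\bibitem{Sh} A. Shamov, ``On Gaussian multiplicative chaos,'' \emph{J. Funct. Anal.}, vol.~270, 2016.

\bibitem{Me} N. G. Meyers, ``A theory of capacities for potentials of functions in Lebesgue classes,'' \emph{Math. Scand.}, vol.~26, 1970.

\bibitem{KWB} D. Kunisky, A. S. Wein and A. S. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636, 2019.

\bibitem{Ro} H. Robbins, ``Statistical methods related to the law of the iterated logarithm,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.

\bibitem{BBT} D. Blackwell, L. Breiman and A. J. Thomasian, ``The capacities of certain channel classes under random coding,'' \emph{Ann. Math. Statist.}, vol.~31, 1960.

\bibitem{Aw} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, vol.~32, 1985.

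\bibitem{Do} R. A. Doney, ``One-sided local large deviation and renewal theorems in the case of infinite mean,'' \emph{Probab. Theory Related Fields}, vol.~107, 1997.

\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential}. Amsterdam: North-Holland, 1978.

\bibitem{Fr} D. Freedman, ``Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product,'' \emph{Ann. Probab.}, vol.~1, 1973.

\end{thebibliography}

\end{document}
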